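# LOWER BOUNDS ON THE BUNDLE SIZE IN THE SPECTRAL BUNDLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method of Helmberg and Rendl stores at most $R$ vectors and one aggregate matrix, and it converges for every $R\ge1$. We study the cost of a small $R$. Take any semidefinite program with constant trace whose primal and dual solutions are unique and strictly complementary, and let $r$ be the rank of the primal solution. If $R<r$ and the proximal weight is constant, the quantity in the stopping test is not $o(1/k)$, unless the aggregate eventually lies exactly in the optimal face. This holds however the new vectors are generated. Apart from such runs, the known $O(1/\varepsilon)$ iteration bound is therefore tight on each of these instances. If, in addition, each subproblem solution is aggregated entirely and the bundle contains the current eigenvector, the quantity has exact order $1/k$.

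Two examples concern larger bundles. From a suitable initial bundle, the original update with $R=r$ still has objective error of order $1/k$. Without aggregation, the rule of keeping the largest eigenvalues can fail with one column fewer than Helmberg and Rendl found sufficient, even when $r=1$.

**Key words.** semidefinite programming, eigenvalue optimization, spectral bundle method, aggregation, rate of convergence, lower bounds.

**AMS subject classifications.** 90C22, 90C25; Secondary 65K05, 90C60.

## 1. Introduction.

The cost of the subproblem in the spectral bundle method [9] grows steeply with the number $R$ of vectors in the bundle. Helmberg and Rendl give two guarantees concerning this number [9, Remark 4.5]. With an aggregate matrix, one vector is enough for convergence. Without it, $\bar r+1$ vectors are enough, where $\bar r$ is the largest integer with $\binom{\bar r+1}{2}\le m+1$ and $m$ is the number of constraints; this rests on the rank bound of [15]. They leave open whether their semidefinite model has stronger convergence properties than a polyhedral one.

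On large problems $R$ may well be smaller than the rank $r$ of the optimal solution. The limit of 25 columns was already binding in some experiments of [9], and for max-cut relaxations of dense random graphs $r$ grows polynomially with the number of nodes [2].

Several upper bounds have been found since. Kiwiel [11] proved that proximal bundle methods reach accuracy $\varepsilon$ in $O(\varepsilon^{-3})$ iterations. Under quadratic growth this was improved to $O(\varepsilon^{-1}\log\varepsilon^{-1})$ by Du and Ruszczyński [6] and to $O(\varepsilon^{-1})$ by Díaz and Grimmer [4]. Closest to our subject is the work of Ding and Grimmer [5], see also [13]. Under strict complementarity they obtain $O(\varepsilon^{-1})$ for every bundle size. For a unique dual solution and a suitable weight they obtain linear convergence if at least $r$ eigenvectors are computed in each iteration. With fewer eigenvectors they observe slow convergence numerically. We know of no published lower bound that explains this. The bounds of oracle complexity [14] concern special functions whose dimension grows with the number of iterations.

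Our main result is that the slow rate is the rule. Fix any problem with unique, strictly complementary solutions, any $R<r$, and a constant weight. Then the predicted decrease $\delta_k$, on which termination is based, satisfies $\limsup k\delta_k\ge c>0$, with $c$ independent of the starting point. The only possible exceptions are runs in which the aggregate eventually lies exactly in the optimal face. The proof allows arbitrary new columns, so a better eigensolver is no remedy. A version for variable weights has the sum of the weights in place of $k$. If the entire subproblem solution is aggregated and the current eigenvector is in the bundle, we obtain $\delta_k\ge c/k$ for all large $k$.

The model for this result is the theorem of Canon and Cullum [3] on zigzagging in the Frank–Wolfe method, see also Wolfe [17]. There, too, iterates inside the optimal face must be excluded. We borrow their idea of comparing a divergent sum of step lengths with the sum of their squares. In the bundle method, however, the center moves, and a semidefinite subproblem replaces the line search. The new ingredient is an estimate, uniform over all bundles of fewer than $r$ vectors, of how much the subproblem can change the weight of the aggregate. Frank–Wolfe methods can avoid zigzagging by away steps [17, 8], also over semidefinite sets [7]. In a sense the aggregate rules out such steps, because its constituents can only be rescaled together.

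We then show by examples that two larger bundle sizes are still too small. For every $r\ge2$, keeping $r-1$ old vectors and adding one eigenvector gives the rate $1/k$ on a suitable problem with a suitable initial bundle. Thus the $r$ new eigenvectors required in [5] cannot be replaced by $r$ columns in total. Moreover, if $\bar r\ge3$, the method without aggregation that keeps the largest eigenvalues can stall with $\bar r$ columns on a problem with $r=1$. This resembles the theorem of Waldspurger and Waters [16] that the Burer–Monteiro factorization may need rank about $\sqrt{2m}$ even for a solution of rank one.

In §2 we collect error bounds. Section 3 describes the class of methods and a merit function. The lower bound is proved in §4 and sharpened in §5. Section 6 discusses the exceptional runs and the max-cut relaxation. The examples are in §7, and §8 lists what remains open. An appendix summarizes the notation.

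## 2. Semidefinite programs with regular solutions.

Let $\mathcal W=\{W\in S_n: W\succeq0,\ \operatorname{tr}W=1\}$ and $L(W,y)=\langle C-\mathcal A^Ty,W\rangle+b^Ty$, where $\mathcal A^Ty=\sum_{i=1}^my_iA_i$. As in [9], a semidefinite program with constant trace leads to the pair

$$\text{(P)}\quad\max\{\langle C,W\rangle:\mathcal AW=b,\ W\in\mathcal W\},\qquad \text{(E)}\quad\min_y\ f(y)=\lambda_{\max}(C-\mathcal A^Ty)+b^Ty .$$

We call the problem *regular* if (P) and (E) have unique solutions $W^*$ and $y^*$, and the range of $W^*$ is the entire null space $\mathcal K$ of

$$Z=\lambda_{\max}(C-\mathcal A^Ty^*)I-(C-\mathcal A^Ty^*).$$

This is the generic situation [1]. **All problems below are regular**, and $r=\operatorname{rank}W^*$.

Replacing $A_i$ by $A_i-b_iI$, translating $y$, and adding a multiple of $I$ to $C$ does not affect the method. Up to §7.1 we therefore assume $b=0$, $y^*=0$, and $C=-Z$. With $z(W)=\langle Z,W\rangle$ this gives

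$$\min f=0,\qquad \mathcal AW^*=0,\qquad L(W,y)=-z(W)-\langle\mathcal AW,y\rangle .$$

The *optimal face* is $\{W\in\mathcal W:z(W)=0\}$. Let $\Pi$ be the orthogonal projector onto $\mathcal K$ and $\Pi'=I-\Pi$. As in [12] we split $\mathbb R^m$ into

$$\mathcal V=\{\mathcal A\Delta:\Delta=\Pi\Delta\Pi\},\qquad \mathcal U=\mathcal V^\perp=\{y:\Pi(\mathcal A^Ty)\Pi=0\}.$$

The letter $K$ stands for positive constants that depend only on the data and on the parameters of the method. Its value may change between occurrences. The index from which a statement "for large $k$" holds may depend on the run. The following bounds are standard, and we include the short proof.

LEMMA 2.1. *For $W\in\mathcal W$, $y\in\mathbb R^m$, and $\Delta\in S_n$ with $\operatorname{tr}\Delta=0$,*

$$\|\Delta\|\le K(\|\mathcal A\Delta\|+\|\Pi'\Delta\|),\tag{2.1}$$

$$\|W-W^*\|^2\le K(\|\mathcal AW\|^2+z(W)),\qquad\|(\mathcal AW)_{\mathcal U}\|^2\le Kz(W),\tag{2.2}$$

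$$\|y_{\mathcal V}\|\le Kf(y),\qquad\text{and}\quad\|y\|^2\le Kf(y)\ \text{ if }\|y\|\le1.\tag{2.3}$$

*Proof.* If the right side of (2.1) vanishes, then $W^*+t\Delta$ is optimal for small $t$, so $\Delta=0$. The right side is therefore a norm, which proves (2.1).

Since $W^2\preceq W$, we have $\|\Pi'W\|^2\le\operatorname{tr}(\Pi'W)\le Kz(W)$. Now (2.2) follows from (2.1) and from $(\mathcal AW)_{\mathcal U}=(\mathcal A(W-\Pi W\Pi))_{\mathcal U}$.

The compression $Y$ of $-\mathcal A^Ty$ to $\mathcal K$ is orthogonal to $W^*$, which is positive definite on $\mathcal K$. Hence $\|y_{\mathcal V}\|\le K\|Y\|\le K\lambda_{\max}(Y)\le Kf(y)$.

Finally, $N=f(y)I+Z+\mathcal A^Ty$ is positive semidefinite and $\langle N,W^*\rangle=f(y)$. For $\|y\|\le1$ we get $\|N\Pi\|^2\le K\operatorname{tr}(\Pi N)\le Kf(y)$, and so $\|(\mathcal A^Ty)\Pi\|^2\le Kf(y)$. The map $y\mapsto(\mathcal A^Ty)\Pi$ is injective, because $f$ vanishes at all short vectors in its kernel. $\square$

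## 3. The bundle method.

### 3.1. One iteration.

Iteration $k$ starts with a center $x_k$, a weight $u_k>0$, an aggregate $\overline W_k\in\mathcal W$, and a matrix $P_k$ with at most $R$ orthonormal columns. It maximizes

$$\varphi_k(W)=L(W,x_k)-\tfrac1{2u_k}\|\mathcal AW\|^2$$

over

$$\widehat{\mathcal W}_k=\{\alpha\overline W_k+P_kVP_k^T:\ \alpha\ge0,\ V\succeq0,\ \alpha+\operatorname{tr}V=1\}.$$

Let $W_k=\alpha_k\overline W_k+P_kV_kP_k^T$ be any maximizer. The trial point and the predicted decrease are

$$y_k=x_k+\tfrac1{u_k}\mathcal AW_k,\qquad\delta_k=f(x_k)-L(W_k,y_k).$$

(In [9], $W_k$ and $y_k$ carry the index $k+1$.) Fix $m_L\in(0,1)$. If $f(y_k)\le f(x_k)-m_L\delta_k$, the step is *serious* and $x_{k+1}=y_k$. Otherwise it is a *null step* and $x_{k+1}=x_k$.

To update the model, choose $T_k$ with $0\preceq T_k\preceq V_k$ and put

$$B_k=\alpha_k\overline W_k+P_kT_kP_k^T,\qquad\overline W_{k+1}=B_k/\operatorname{tr}B_k .\tag{3.1}$$

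If $B_k=0$ the aggregate is left unchanged. Then choose $P_{k+1}$ so that its span contains the range of $W_k-B_k$. This ensures $W_k\in\widehat{\mathcal W}_{k+1}$.

In the *original update* of [9], $T_k$ is the part of $V_k$ belonging to its smallest eigenvalues. We speak of *full aggregation* if $T_k=V_k$ for all $k$, as in [9, Remark 3.4] and in the method of [5] without past eigenvectors. All these methods satisfy the following condition, which we assume only where stated.

**(V)** The span of $P_{k+1}$ contains an eigenvector to $\lambda_{\max}(C-\mathcal A^Ty_k)$.

The weights may vary within safeguards of the kind used in [10]. For some $u_{\min}>0$ and $\kappa\ge1$ we require

$$u_k\ge u_{\min},\qquad u_k/\kappa\le u_{k+1}\le\kappa u_k,\qquad u_{k+1}\ge u_k\ \text{ after a null step}.\tag{3.2}$$

Algorithm 4.1 of [9] has a constant weight and stops at iteration $k(\varepsilon)=\min\{k:\delta_k\le\varepsilon\}$. We let all runs continue forever. A run is *exceptional* if $z(\overline W_k)=0$ for all large $k$.

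### 3.2. A merit function.

Put $\mu_k=L(W_k,y_k)$ and $N_k=\mu_kI+Z+\mathcal A^Ty_k$. The gradient of $\varphi_k$ at $W_k$ is $\mu_kI-N_k$, so the optimality conditions of the subproblem read

$$P_k^TN_kP_k\succeq0,\quad P_k^TN_kP_kV_k=0,\quad\langle N_k,\overline W_k\rangle\ge0,\quad\alpha_k\langle N_k,\overline W_k\rangle=0.\tag{3.3}$$

With $\Delta_k=W_{k+1}-W_k$, the gain achieved by the next subproblem is

$$g_k:=\varphi_{k+1}(W_{k+1})-\varphi_{k+1}(W_k)=\langle N_{k+1},W_k\rangle+\tfrac1{2u_{k+1}}\|\mathcal A\Delta_k\|^2.\tag{3.4}$$

Both terms on the right are nonnegative. Let $w_k=f(x_k)-\varphi_k(W_k)$. From $f(x_k)\ge L(W_k,x_k)$ and $\delta_k=f(x_k)-L(W_k,x_k)+\|\mathcal AW_k\|^2/u_k$ we obtain

$$w_k\le\delta_k\le2w_k,\qquad\|\mathcal AW_k\|^2\le u_k\delta_k,\qquad f(x_k)+z(W_k)\le\delta_k+\sqrt{u_k\delta_k}\,\|x_k\|.\tag{3.5}$$

Our merit function is $H_k=w_k+(2\kappa/m_L)f(x_k)$.

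LEMMA 3.1. *Every step satisfies $H_{k+1}+g_k\le H_k$, with equality in a null step that leaves the weight unchanged. A serious step satisfies $H_{k+1}+g_k\le H_k-w_k$.*

*Proof.* We have $w_{k+1}+g_k=f(x_{k+1})-\varphi_{k+1}(W_k)$. After a null step this is at most $w_k$, with equality if $u_{k+1}=u_k$. After a serious step it equals

$$f(y_k)-L(W_k,y_k)+\tfrac1{2u_{k+1}}\|\mathcal AW_k\|^2\le2\kappa\delta_k\le\tfrac{2\kappa}{m_L}\big(f(x_k)-f(x_{k+1})\big).\qquad\square$$

The next lemma contains the upper bound of [4, 5] in the form that we need. Write $\gamma_k=f(y_k)-L(W_k,y_k)$ for the error of the model.

LEMMA 3.2. *Let the weight be constant.*

*(a) There is a constant $q\in(0,1)$ such that, whenever $\|x_k\|\le1$,*

$$H_k+z(W_k)+\|x_k\|^2+\|y_k\|^2+\|W_k-W^*\|^2\le K\delta_k,\tag{3.6}$$

*and $H_{k+1}\le qH_k$ if step $k$ is serious. If $\delta_k\to0$ then $x_k\to0$.*

*(b) Assume (V). For large $k$ we have $\delta_k\le2H_k\le K/k$, and in null steps*

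$$g_k\ge\gamma_k^2/K,\qquad g_k\ge H_k^2/K.\tag{3.7}$$

*Proof.* (a) Inserting $\|x_k\|^2\le Kf(x_k)$ into (3.5) gives $f(x_k)+z(W_k)\le K\delta_k$. The rest of (3.6) follows from (3.5) and Lemma 2.1. The contraction follows from Lemma 3.1 and $w_k\ge H_k/K$. The centers lie in a level set of $f$, which is compact because the minimizer is unique. So $\delta_k\to0$ implies $f(x_k)\to0$ by (3.5), and hence $x_k\to0$.

(b) In a null step $\gamma_k>(1-m_L)\delta_k$. If $v$ is the unit eigenvector from (V), then $W_k+s(vv^T-W_k)\in\widehat{\mathcal W}_{k+1}$ for $0\le s\le1$. Therefore

$$g_k\ge\max_{0\le s\le1}(s\gamma_k-Ks^2)\ge\min\{\gamma_k,\gamma_k^2\}/K.$$

By Lemma 3.1, every step reduces $H_k$ by at least $\min\{\delta_k,\delta_k^2\}/K$. Thus $\delta_k\to0$, and part (a) applies for large $k$. It yields (3.7) and $H_{k+1}\le H_k-H_k^2/K$, which gives the rate. $\square$

## 4. Bundles smaller than the optimal rank.

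If $B_k\ne0$, put $t_k=\alpha_{k+1}/\operatorname{tr}B_k$. This is the factor by which the next subproblem rescales $B_k$. By (3.1),

$$W_{k+1}=t_kB_k+P_{k+1}V_{k+1}P_{k+1}^T,\qquad z(W_{k+1})\ge z(B_{k+1})\ge t_kz(B_k).\tag{4.1}$$

So aggregated mass outside the optimal face can be removed only through factors $t_k<1$. We show that such factors have to be paid for by gain.

LEMMA 4.1. *Let $R<r$. There is an $\eta>0$, depending only on the data, with the following property. If $\|W_k-W^*\|$, $\|W_{k+1}-W^*\|$, and $\|y_{k+1}\|$ are at most $\eta$, then $B_k\ne0$ and*

$$(1-t_k)^2\le Ku_kg_k .$$

*Proof.* Write $P,V,N$ for $P_{k+1},V_{k+1},N_{k+1}$ and $B,t,\Delta$ for $B_k,t_k,\Delta_k$. Then $W_k=B+PSP^T$ with $0\preceq S\preceq I$, and

$$\Delta=(t-1)B+P(V-S)P^T.$$

Until $\eta$ is fixed, the constants are independent of it. Let $J=I-PP^T$. Since $P$ has fewer than $r$ columns, for small $\eta$ we have

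$$\operatorname{tr}(JB)=\operatorname{tr}(JW_k)\ge\lambda_r(W_k)\ge\tfrac12\lambda_r(W^*).$$

Hence $B\neq0$. From $\operatorname{tr}(J\Delta)=(t-1)\operatorname{tr}(JB)$ we conclude

$$|t-1|\le K\|\Delta\|,\qquad\|V-S\|\le K\|\Delta\|.\tag{4.2}$$

Next we bound $\Pi'\Delta$. Let $E$ be the spectral projector of $P^TNP$ for the eigenvalues greater than $\eta$. By (3.3) and (3.4), $EV=0$ and $\eta\operatorname{tr}(ES)\le\langle P^TNP,S\rangle\le g_k$. Thus

$$\|E(V-S)\|^2=\|ES\|^2\le\operatorname{tr}(ES)\le g_k/\eta .$$

We have $\|N-Z\|\le K\eta$. Every unit vector $v$ in the range of $P(I-E)$ therefore satisfies $v^TZv\le K\eta$, and so $\|\Pi'P(I-E)\|_2\le K\sqrt\eta$. Also

$$\|\Pi'B\|^2\le\operatorname{tr}(\Pi'B)\le\operatorname{tr}(\Pi'W_k)\le K\eta .$$

These three estimates and (4.2) give

$$\|\Pi'\Delta\|\le K\sqrt\eta\,\|\Delta\|+\sqrt{g_k/\eta}.$$

Insert this and $\|\mathcal A\Delta\|^2\le2u_{k+1}g_k$ into (2.1), and fix $\eta$ so small that the term containing $\|\Delta\|$ can be absorbed on the left. The result is $\|\Delta\|^2\le K(1+u_{k+1})g_k$. The claim follows from (4.2) and (3.2). $\square$

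Neither the lemma nor the next theorem requires (V).

THEOREM 4.2. *Let the problem be regular and $R<r$. There is a $c>0$, depending only on the data and on $m_L,u_{\min},\kappa$, such that every nonexceptional run satisfies*

$$\limsup_{k\to\infty}\ (u_0+\dots+u_k)\,\big(f(x_k)-\min f+\delta_k\big)\ge c .$$

*Proof.* Let $U_k=u_0+\dots+u_k$, and suppose that $U_k(f(x_k)+\delta_k)\le\epsilon\le1$ for large $k$. We derive a contradiction when $\epsilon$ is below a suitable constant.

We have $U_k\to\infty$, $H_k\le K\epsilon/U_k$, and $x_k\to0$. By (3.5) and (2.3), for large $k$,

$$\|y_k-x_k\|^2\le\delta_k/u_{\min}\to0,\qquad\|\mathcal AW_k\|^2\le\epsilon,\qquad z(W_k)\le KU_k^{-1/2}.\tag{4.3}$$

If $\epsilon$ is small, (2.2) shows that Lemma 4.1 applies from some index $k_0$ on, and that $(1-t_k)^2\le Ku_kH_k\le K\epsilon\le\frac14$. In particular $t_k\ge\exp(-2|1-t_k|)$. As the run is not exceptional, we may choose $k_0$ with $z(B_{k_0})>0$ and $U_{k_0}\ge1$.

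Group the indices $k\ge k_0$ into the intervals $I_i=\{k:2^i\le U_k<2^{i+1}\}$. The weights in $I_i$ sum to at most $2^{i+1}$. By Lemma 3.1 the gains in $I_i$ sum to at most $K\epsilon2^{-i}$. The Cauchy–Schwarz inequality yields

$$\sum_{k\in I_i}|1-t_k|\le K\Big(\sum_{k\in I_i}u_k\Big)^{1/2}\Big(\sum_{k\in I_i}g_k\Big)^{1/2}\le K\sqrt\epsilon .$$

Multiplying the inequalities (4.1) we find

$$z(W_k)\ge z(B_{k_0})\,(2U_k)^{-K\sqrt\epsilon}.\tag{4.4}$$

If the exponent $K\sqrt\epsilon$ is less than $\frac12$, this contradicts (4.3). $\square$

Thus the primal-dual error in the theorem can decay linearly only if the weights become exponentially large. For a constant weight we obtain the following statement.

COROLLARY 4.3. *Let the problem be regular, $R<r$, the weight constant, and the run nonexceptional. Then $\limsup k\delta_k\ge1/K$. If (V) holds, then moreover*

$$1/K\le\limsup_{\varepsilon\to0}\varepsilon\,k(\varepsilon)\le K,\qquad\text{and}\quad\delta_k\ge k^{-K}\ \text{ for all large }k.$$

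*Proof.* The first claim is trivial unless $\delta_k\to0$, and then it follows from Theorem 4.2 and (3.6).

Assume (V). The upper bound on $k(\varepsilon)$ is Lemma 3.2(b). No $\delta_j$ vanishes, since otherwise $H_j=0$ by (3.5) and all later $\delta_k$ would vanish. For large $j$ and $k\ge j$ we have $\delta_k\le2H_j\le K\delta_j$. Hence $\min_{j\le k}\delta_j\ge1/(Kk)$ for infinitely many $k$, which is the lower bound on $k(\varepsilon)$.

Finally, by Lemma 3.2, Lemma 4.1 applies for large $k$, $t_k\to1$, and $H_k\le K/k$. The derivation of (4.4) then gives $z(W_k)\ge k^{-K}$ for large $k$, and (3.6) completes the proof. $\square$

In a serious step $f(x_k)-\min f\ge m_L\delta_k$. Under the assumptions of the corollary, including (V), the objective values therefore do not converge linearly either, unless some center equals $y^*$.

REMARK 4.4. *The condition $R<r$ cannot be relaxed on any regular problem. The argument is that of [5]. Let the weight be constant, and let $P_{k+1}$ consist of eigenvectors to the $r$ largest eigenvalues at $y_k$. Partition $C-\mathcal A^Ty_{k+1}$ according to their span and its complement. For large $k$ the maximal eigenvalues of the diagonal blocks differ by at least $1/K$, and the off-diagonal block has norm at most $K\|y_{k+1}-y_k\|$. So $\gamma_{k+1}\le K\|y_{k+1}-y_k\|^2$. If $k$ and $k+1$ are both null steps, (3.4) gives $H_{k+1}\le K\gamma_{k+1}\le Kg_k=K(H_k-H_{k+1})$. Serious steps contract as well, and convergence is linear.*

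## 5. The exact rate under full aggregation.

Corollary 4.3 leaves room for occasional sudden drops of $\delta_k$. We now exclude them under full aggregation. Throughout this section $R<r$, the weight $u$ is constant, (V) holds, $B_k=W_k$, and the run is not exceptional. All indices are large.

Put $z_k=z(W_k)$, $\xi_k=\|(x_k)_{\mathcal U}\|$, and $s_k=z_k+\xi_k^2$. These are the parts of the error that change slowly. By (3.6), Lemma 4.1, and (2.2),

$$s_k\le KH_k,\qquad z_{k+1}\ge z_k\exp(-K\sqrt{g_k}),\qquad|\xi_{k+1}-\xi_k|\le K\sqrt{z_k}.\tag{5.1}$$

In particular $z_k>0$. In null steps $\xi_k$ does not change.

LEMMA 5.1. *Let $\sigma>0$ be sufficiently small. If $i,\dots,j-1$ are null steps with $s_k\le\sigma H_k$, then*

$$\sum_{k=i}^{j-1}\sqrt{g_k}\le K\big(\sigma+\sqrt{H_i}\big),$$

*with $K$ independent of $\sigma$.*

*Proof.* Consider

$$\Psi_k=z_k+\tfrac u2\|y_k\|^2=\tfrac u2\|x_k\|^2-\varphi_k(W_k).$$

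We have $0\le\Psi_k\le KH_k$, and in null steps $\Psi_k-\Psi_{k+1}=g_k=H_k-H_{k+1}$. By (2.2), $\|(y_k)_{\mathcal U}\|\le K\sqrt{s_k}$. By (2.3),

$$\gamma_k=f(y_k)+z_k+\langle\mathcal AW_k,y_k\rangle\ge\|(y_k)_{\mathcal V}\|/K-\|\mathcal AW_k\|\,\|y_k\| .$$

Since $\mathcal AW_k\to0$, this gives $\|(y_k)_{\mathcal V}\|\le K(\gamma_k+\sqrt{s_k})$. In view of (3.7) there is a constant $K_1$ such that $\Psi_k\le K_1(s_k+g_k)$ in null steps.

As long as $\Psi_k\ge2K_1s_k$ we have $g_k\ge\Psi_k/(2K_1)$. Then $\Psi_k$ decreases geometrically, as in the interior case of the Frank–Wolfe method [8]. These steps contribute at most $K\sqrt{\Psi_i}\le K\sqrt{H_i}$ to the sum.

Let $l<j$ be the first index, if any, with $\Psi_l<2K_1s_l$. For $\sigma\le1/(4K_1)$,

$$\sum_{k=l}^{j-1}g_k\le\Psi_l\le2K_1\sigma H_l\le\tfrac12H_l .$$

So $H_k\ge H_l/2$ in the remaining steps, and (3.7) gives $\sqrt{g_k}\le Kg_k/H_l$. These steps contribute at most $K\sigma$. $\square$

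Let $q$ be as in Lemma 3.2. By (5.1) and $H_k\to0$ we can fix $\sigma$ so that a string of null steps as in Lemma 5.1, together with any one further step, multiplies $z_k$ by at least $\sqrt q$. Next fix $\rho\in(0,\sigma/2]$ with

$$\frac{K\sqrt\rho}{1-\sqrt q}\le\frac12\sqrt{\sigma/2},\tag{5.2}$$

where $K$ is the last constant in (5.1). Call an index $k$ *marked* if $z_k\ge\rho H_k$.

LEMMA 5.2. *There are infinitely many marked indices, and consecutive marked indices $k<k'$ satisfy $H_{k'}\ge H_k/K$.*

*Proof.* Take any index $k$. Let $i>k$ be such that $s_l\le\sigma H_l$ for $k<l<i$, and let $\nu$ be the number of serious steps among these $l$. Then

$$q^{(\nu+1)/2}z_k\le z_i\le KH_i\le Kq^\nu H_k .$$

Eliminating $\nu$ gives $H_i\ge z_k^2/(KH_k)>0$. As $H_i\to0$, there must be a first $j>k$ with $s_j>\sigma H_j$, and $H_j\ge z_k^2/(KH_k)$.

Suppose that $j$ is not marked. Then $\xi_j^2\ge\sigma H_j/2$. If none of $j,\dots,i-1$ is marked, we sum the last inequality of (5.1) over the serious steps and use (5.2) to obtain

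$$|\xi_i-\xi_j|\le\frac{K\sqrt{\rho H_j}}{1-\sqrt q}\le\frac{\xi_j}2 .$$

Hence $H_i\ge\xi_i^2/K\ge H_j/K$. Again this cannot hold for all $i$.

In either case there is a marked index $i>k$ with $H_i\ge z_k^2/(KH_k)$. For marked $k$ this bound is at least $H_k/K$, and the claim follows because the merit function is nonincreasing. $\square$

THEOREM 5.3. *Let the problem be regular and $R<r$. For every nonexceptional run with constant weight, full aggregation, and (V),*

$$\frac1{Kk}\le\delta_k\le\frac Kk\quad\text{for all large }k,\qquad\frac1{K\varepsilon}\le k(\varepsilon)\le\frac K\varepsilon\quad\text{for all small }\varepsilon .$$

*Moreover $f(x_k)-\min f\ge1/(Kk)$ at every serious step with large $k$.*

*Proof.* It suffices to show $H_i\ge1/(Ki)$ for large $i$. Let $k$ be the first marked index with $H_k<1/i$. For large $i$ it has a marked predecessor, so $H_k\ge1/(Ki)$ by Lemma 5.2. If $k\ge i$, then $H_i\ge H_k$. Otherwise

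$$\sum_{l=k}^{i-1}\sqrt{g_l}\le\sqrt{iH_k}\le1,$$

and (5.1) gives $H_i\ge z_i/K\ge z_k/K\ge H_k/K$. $\square$

## 6. Exceptional runs and the max-cut relaxation.

Exceptional runs exist; if $r=n$, then $Z=0$ and all runs are exceptional. We give three conditions that rule them out. The third uses the following property of the data.

**(N)** $(\mathcal A^Ty)v\notin\mathcal K$ for all nonzero $y\in\mathcal V$ and all nonzero $v\in\mathcal K$.

PROPOSITION 6.1. *Let $R<r$.*

*(a) For a constant weight there is a constant $c>0$ such that a run is nonexceptional if $H_k\le c$ and $z(\overline W_k)>0$ for a single $k$.*

*(b) Let $R+r\le n$, $P_0=v$, and $\overline W_0=vv^T$. Suppose that each new bundle is formed by selecting a subspace of the old one and then adding new vectors. If $v$ and each new vector have a density on the unit sphere, conditionally on the past, then the run is almost surely nonexceptional.*

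*(c) Assume (N), a constant weight, and full aggregation. Let $P_{k+1}$ consist of eigenvectors to the $R$ largest eigenvalues at $y_k$. Then a run is nonexceptional unless $\delta_k=0$ for some $k$.*

Part (b) covers eigenvectors perturbed by arbitrarily small random errors. Theorem 4.2 applies to such runs because it does not need (V).

*Proof.* (a) For small $c$, (3.6) shows that $W_k$ has rank at least $r$, so $\alpha_k>0$ and $z(B_k)>0$. Lemma 4.1 gives $t_j\ge\frac12$ for all $j\ge k$. Now use (4.1).

(b) A subspace of dimension less than $R$ spans, together with $\mathcal K$, a proper subspace of $\mathbb R^n$. A new vector avoids it almost surely. By induction every bundle meets $\mathcal K$ only in $0$. Each aggregate is a convex combination of matrices $pp^T$ with unit vectors $p$ from these bundles, so $z(\overline W_k)>0$.

(c) In an exceptional run, the range of $W_k$ lies in $\mathcal K$ for large $k$, so $\mathcal AW_k\in\mathcal V$. Since $x_k\to0$, also $x_k,y_k\in\mathcal V$ for large $k$.

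Let $M=-Z-\mathcal A^Ty_k$. Its $r$ largest eigenvalues are $O(\|y_k\|)$, so every $p$ in the span of $P_{k+1}$ satisfies $\|\Pi'p\|\le K\|Zp\|\le K\|y_k\|\,\|p\|$. Suppose that this span contains a unit vector $v\in\mathcal K$. Then it also contains $Mv=-(\mathcal A^Ty_k)v$, and $\|\Pi'(\mathcal A^Ty_k)v\|\le K\|y_k\|^2$. By (N) and compactness the left side is at least $\|y_k\|/K$. For large $k$ this forces $y_k=0$. Consequently $y_k\ne0$ implies $V_{k+1}=0$ and $W_{k+1}=W_k$.

If $y_k\neq0$ for all large $k$, then $W_k$ is eventually equal to its limit $W^*$. Then $y_k=x_k$ is eventually equal to its limit $0$, a contradiction. So $y_k=0$ infinitely often. Such a step has $\gamma_k=0$, is serious, and moves the center to $0$ for good. At the next such step $\delta_k=0$. $\square$

The max-cut relaxation is $\max\{\langle C,X\rangle:\operatorname{diag}(X)=e,\ X\succeq0\}$, with $W=X/n$. Here $f$ is constant along $e$ and all steps are orthogonal to $e$, so we regard $f$ as a function on $e^\perp$.

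COROLLARY 6.2. *For almost every $C\in S_n$ the max-cut relaxation is regular and has the following property. Suppose that $\binom{r+1}2+2r\le n$. Run the method with constant weight, full aggregation, and the $R<r$ leading eigenvectors, from any starting point. Then either it finds the exact primal and dual solutions in finitely many steps, or the bounds of Theorem 5.3 hold.*

*Proof.* We show that regularity, and (N) under the stated inequality, hold for almost every $C$.

The optimal value is convex in $C$, hence differentiable almost everywhere, and there $X$ is unique. The dual solution is a diagonal matrix $D$ with $Z=D-C\succeq0$ and $ZX=0$. It is unique because $D_{ii}=(CX)_{ii}$.

A feasible $X$ of rank $r$ is the Gram matrix of unit vectors $p_1,\dots,p_n\in\mathbb R^r$. The triples $(X,D,Z)$ with such an $X$, a diagonal $D$, and $Z\succeq0$, $ZX=0$, form a semialgebraic set of dimension

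$$\Big[n(r-1)-\binom r2\Big]+n+\binom{n-r+1}2=\binom{n+1}2 .$$

Any semialgebraic subset of smaller dimension yields a null set of matrices $C=D-Z$. This applies to the triples with $\operatorname{rank}Z<n-r$, which proves regularity.

A nonzero $y\in\mathcal V$ has entries $p_i^TSp_i$ with $S\in S_r$. Since $e^Ty=0$, $S$ is not a multiple of $I$. Vectors in $\mathcal K$ have entries $a^Tp_i$. If (N) fails, all $p_i$ are therefore zeros of a cubic form

$$(p^TSp)(a^Tp)-(\tilde a^Tp)\|p\|^2,\qquad\|S\|=\|a\|=1 .$$

This form is not identically zero. Otherwise $\tilde a$ would be orthogonal to $a^\perp$, hence a multiple of $a$, and $S$ would be a multiple of $I$. Its zeros on the sphere thus have dimension at most $r-2$. The forms depend on $\binom{r+1}2+2r-2<n$ parameters. So the tuples $(p_i)$ violating (N) have dimension less than $n(r-1)$, and the corresponding triples again yield a null set. Proposition 6.1(c) and Theorem 5.3 now apply. $\square$

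## 7. Two examples.

### 7.1. As many columns as the rank.

By Remark 4.4, $r$ fresh eigenvectors give linear convergence. We now show that $r$ columns managed by the original update need not do so. In each iteration the eigenvectors to the $r-1$ largest eigenvalues of $V_k$ are kept, the last one is aggregated, and one eigenvector to $\lambda_{\max}(C-\mathcal A^Ty_k)$ is added. The weight $u$ is constant.

Let $r\ge2$, $n=r+1$, $d=1/(10r-9)$, and $D=\operatorname{Diag}(10d,\dots,10d,d)\in S_r$, so that $\operatorname{tr}D=1$. Identify $\mathbb R^m$ with $\{y\in S_r:\langle D,y\rangle=0\}$ and set

$$C-\mathcal A^Ty=\begin{bmatrix}y&0\\0&-1\end{bmatrix},\qquad b=0 .$$

A superscript $\circ$ denotes the leading $r\times r$ block of a matrix or the first $r$ entries of a vector. Then $-\mathcal AW$ is the component of $W^\circ$ orthogonal to $D$, $z(W)=W_{nn}$, and $f(y)=\lambda_{\max}(y)\ge\|y\|/K$. The problem is regular, with $y^*=0$ and $(W^*)^\circ=D$.

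For $\ell\in\mathbb R^r$ let $\Gamma(\ell)=\{(p,\ell^Tp):p\in\mathbb R^r\}$. For small $\epsilon>0$ we start from

$$x_0=\epsilon(e_re_r^T-dI),\qquad\overline W_0=e_re_r^T,\qquad\operatorname{span}P_0=\Gamma(\ell_0),\quad\ell_0=\epsilon(e_1+e_r).\tag{7.1}$$

The first model contains a matrix whose leading block is a multiple of $D$ and whose last diagonal entry is $O(\epsilon^2)$. Hence $H_0\le K\epsilon$. By (3.6), $\|W_k-W^*\|^2$, $\|y_k\|^2$, and $z(W_k)$ are at most $K\epsilon$ for all $k$.

Suppose that $\operatorname{span}P_k=\Gamma(\ell_k)$. Let $\theta_k$ be the smallest eigenvalue of $V_k$, and let $p_k\in\Gamma(\ell_k)$ be the corresponding unit eigenvector of $P_kV_kP_k^T$. Then $B_k=\alpha_k\overline W_k+\theta_kp_kp_k^T$. The retained subspace is the part of $\Gamma(\ell_k)$ lying over a hyperplane $h_k^\perp\subset\mathbb R^r$. Its unit normal $h_k$ is a positive multiple of $p_k^\circ+(p_k)_n\ell_k$, so

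$$p_k^\circ=h_k+O(\|\ell_k\|^2).\tag{7.2}$$

Put $J_k=I-h_kh_k^T$, $\rho_k=\|J_k\ell_k\|$, and $\tau_k=|h_k^T\ell_k|/\rho_k$. The number $\rho_k$ measures the tilt of the retained subspace against $\mathcal K$. We first show that no single step can remove this tilt.

LEMMA 7.1. *For small $\epsilon$ and all $k$, the span of $P_k$ has the form $\Gamma(\ell_k)$, and*

$$\rho_k>0,\qquad J_k\ell_{k+1}=J_k\ell_k,\qquad\|\ell_{k+1}\|\le4\rho_k,\qquad\tfrac12\le\rho_{k+1}/\rho_k\le2 .$$

*Both $z(W_k)$ and $\|y_k\|$ lie between $\rho_k^2/K$ and $K\rho_k^2$. Furthermore $\alpha_k\le2d$ and $(W_k-B_k)^\circ\succeq7dJ_k$.*

*Proof.* We fix a small $\eta>0$ and then take $\epsilon$ small in terms of $\eta$. Constants in $O(\eta)$ depend only on $r$, and $o(1)$ refers to $\epsilon\to0$, uniformly in $k$. Let $\Pi_1$ project onto the first $r-1$ coordinates. Call a unit vector $p\in\mathbb R^n$ *admissible* if $\|\Pi_1p\|\le\eta$ and its last entry has modulus at most $\eta$.

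We argue by induction. At the start of iteration $k$ we assume that $\operatorname{span}P_k=\Gamma(\ell_k)$ with $\|\ell_k\|=o(1)$, and that $\overline W_k$ is a convex combination of matrices $pp^T$ with admissible $p$.

*The splitting of $V_k$.* Comparing $(r,r)$ entries in $\alpha_k\overline W_k\preceq W_k$ gives $\alpha_k\le2d$. So $P_kV_kP_k^T=W_k-\alpha_k\overline W_k$ has $r-1$ eigenvalues of size at least $8d-o(1)$, while $\theta_k\le\lambda_r(W_k)\le2d$. This yields

$$(W_k-B_k)^\circ\succeq7dJ_k,\qquad d\rho_k^2\le z(W_k-B_k)\le\rho_k^2 .\tag{7.3}$$

In particular $\rho_k^2\le K\epsilon$. Applying $\Pi_1$ to the eigenvalue equation of $p_k$ gives $(10d-\theta_k)\|\Pi_1p_k\|\le2d\eta+o(1)$. Hence $p_k$ is admissible, and the assumption on the aggregate carries over to $k+1$. With a suitable sign, $h_k=e_r+O(\eta)$. Also $\overline W_k^\circ=h_kh_k^T+O(\eta)$.

*The trial point.* Assume in addition that $\rho_k>0$ and $\frac12\le\tau_k\le3$. For $k=0$ this is true, because $\tau_0=1+O(\eta)$. By (3.3) the quadratic form of $N_k$ is nonnegative on $\Gamma(\ell_k)$ and vanishes on the retained subspace. Thus

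$$y_k-\mu_kI=(1+\mu_k)(\ell_k\ell_k^T-\nu h_kh_k^T)$$

with $\nu\ge0$, and $\nu=0$ if $\theta_k>0$. Here $\mu_k=o(1)$. This matrix acts in the plane with orthonormal basis $J_k\ell_k/\rho_k$, $\pm h_k$, where it equals

$$(1+\mu_k)\rho_k^2\begin{bmatrix}1&\tau_k\\\tau_k&\chi_k\end{bmatrix},\qquad\chi_k\le\tau_k^2,\ \text{ with equality if }\theta_k>0.\tag{7.4}$$

The conditions on the aggregate in (3.3) become

$$\chi_k+O(\eta)(1+|\chi_k|)\le z(\overline W_k)/\rho_k^2,\quad\text{with equality if }\alpha_k>0 .$$

At least one of $\alpha_k,\theta_k$ is positive, since $W_k$ has rank at least $r$. Moreover $z(p_kp_k^T)=\rho_k^2(\tau_k^2+O(\eta))$. It follows that

$$-O(\eta)\le\chi_k\le z(\overline W_k)/\rho_k^2+O(\eta),\qquad z(\overline W_{k+1})=\rho_k^2(\chi_k+O(\eta)).\tag{7.5}$$

Together with (7.3) this proves the bounds on $z(W_k)$. The bounds on $\|y_k\|$ follow from (7.4), using $\mu_k=-\langle D,y_k-\mu_kI\rangle$ for the upper bound and the off-diagonal entry for the lower one.

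*The new column.* Assume finally that $-\frac14\le\chi_k\le\frac54$. For $k=0$ this follows from (7.5) and $z(\overline W_0)=0$. The maximal eigenvalue at $y_k$ is simple. In the basis of (7.4) its eigenvector is proportional to $(s,1)$, where

$$s>0,\qquad s-1/s=(1-\chi_k)/\tau_k\in[-\tfrac12,\tfrac52].$$

Hence $0.7\le s\le2.9$. Adding this vector to the retained subspace gives $\Gamma(\ell_{k+1})$ with $\ell_{k+1}=\rho_k(1,-s)$ in the same basis. So $J_k\ell_{k+1}=J_k\ell_k$ and $\|\ell_{k+1}\|\le4\rho_k\le K\sqrt\epsilon$.

The first part of the proof now applies to iteration $k+1$ and gives $h_{k+1}=h_k+O(\eta)$. Therefore $\rho_{k+1}=\rho_k(1+O(\eta))$ and $\tau_{k+1}=s+O(\eta)\in[\frac12,3]$. By (7.4) and (7.5),

$$-O(\eta)\le\chi_{k+1}\le\min\{s^2,\chi_k\}+O(\eta).$$

If $\chi_k>1$ then $s<1$, so the minimum is at most $1$. This closes the induction. $\square$

The tilt can therefore decrease only through rotation of $h_k$, and this rotation is slow.

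LEMMA 7.2. *For $j<k$ we have $\log(\rho_j/\rho_k)\le K\big(1+\sum_{i=j}^{k-1}\rho_i^2\big)$.*

*Proof.* Put

$$\omega_k=\|J_kh_{k+1}\|=\|J_{k+1}-J_k\|_2,\qquad\beta_k=\|J_kB_k^\circ\|_2\le1,\qquad\zeta_k=\rho_k^2+\|x_{k+1}-x_k\| .$$

Since $\rho_k=\|J_k\ell_{k+1}\|$, Lemma 7.1 gives $|\log(\rho_{k+1}/\rho_k)|\le K\omega_k$.

The block $W_k^\circ$ is determined linearly by $\mathcal AW_k=u(y_k-x_k)$ and by its trace $1-z(W_k)$. So $\|\Delta_k^\circ\|\le K\zeta_k$.

Let $G=(W_k-B_k)^\circ$. Then $Gh_k=0$, and by (4.1)

$$F:=G+(1-t_k)B_k^\circ+\Delta_k^\circ=(P_{k+1}V_{k+1}P_{k+1}^T)^\circ\succeq0 .$$

From $h_k^TFh_k\ge0$ and $h_k^TB_k^\circ h_k=h_k^TW_k^\circ h_k\ge d/2$ we get $t_k-1\le K\zeta_k$.

By (7.2), $Fh_{k+1}=\theta_{k+1}h_{k+1}+O(\rho_k^2)$. Apply $J_k$ and use $G\succeq7dJ_k$ and $\theta_{k+1}\le2d$. This gives

$$5d\,\omega_k\le|1-t_k|\beta_k+K\zeta_k\le(1-t_k)\beta_k+K\zeta_k .$$

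On the other hand $B_{k+1}=t_kB_k+\theta_{k+1}p_{k+1}p_{k+1}^T$ and $\operatorname{tr}(t_kB_k)=\alpha_{k+1}\le2d$, so

$$\beta_{k+1}\le t_k\beta_k+2d\,\omega_k+K\zeta_k .$$

Adding the two inequalities yields $3d\,\omega_k\le\beta_k-\beta_{k+1}+K\zeta_k$. Finally $\sum\|x_{k+1}-x_k\|\le K$, because $\|x_k\|\le KH_k$ and $H_k$ contracts in every serious step. Summation proves the lemma. $\square$

THEOREM 7.3. *Let $r\ge2$, $u>0$, and $m_L\in(0,1)$. On the regular problem above, started from (7.1) with sufficiently small $\epsilon$, the original update with $R=r$ satisfies*

$$\frac1{Kk}\le f(x_k)-\min f\le\frac Kk\qquad\text{for all large }k,$$

*and the same bounds hold for $\delta_k$.*

*Proof.* The upper bounds are given by Lemma 3.2. For $k\ge\rho_0^{-2}$ let $j\le k$ be the last index with $\rho_j^2\ge1/k$. Then $\sum_{i=j}^{k-1}\rho_i^2\le2$, and Lemma 7.2 gives $\rho_k^2\ge1/(Kk)$. By Lemma 7.1 and (3.6), both $\delta_k$ and $f(y_k)$ are at least $\rho_k^2/K$. Every center is $x_0$ or an earlier trial point, and none of these is optimal. This gives the bound on $f(x_k)$. $\square$

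### 7.2. No aggregation.

Now the model consists only of the matrices $P_kVP_k^T$, and the weight is constant. The bundle starts with one eigenvector to the maximal eigenvalue at $x_0$ and receives one such eigenvector at each trial point. When it has $R$ columns, room is made by keeping the eigenvectors to the $R-1$ largest eigenvalues of $V_k$. For $R=\bar r+1$ the subproblem has a solution for which nothing is lost [9, Remark 4.5]. This number cannot be reduced.

THEOREM 7.4. *Let $R\ge3$, $\binom{R+1}2\le m+1$, $u>0$, and $m_L\in(0,1)$. There is a regular problem with $m$ constraints and $r=1$, together with a nonoptimal starting point, for which this method makes only null steps.*

*Proof.* Write $y=(p,a,t)\in\mathbb R^{m-R}\times\mathbb R^{R-1}\times\mathbb R$. Since $\binom R2-1\le m-R$, we may identify part of $p$ isometrically with a matrix $S\in S_{R-1}$ of trace zero. Let $b=0$ and

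$$M(y)=C-\mathcal A^Ty=\begin{bmatrix}S&a&0&0\\a^T&1&t&\vartheta p^T\\0&t&-1&0\\0&\vartheta p&0&0\end{bmatrix},\qquad\vartheta>0 .$$

The diagonal entry $1$ shows that $f(y)\ge1$. Equality requires $e_R$ to be an eigenvector, that is, $y=0$. At $y=0$ the maximal eigenvalue is simple. So the problem is regular with $W^*=e_Re_R^T$.

Multiplying $C$ and $x_0$ by a positive number produces, up to scale, the same run as multiplying $u$ by that number. We may therefore take $u$ as small as we wish.

Choose $\sigma$ with $\sqrt2<\sigma<\sqrt2/(1-m_L)$ and $S_0$ of trace zero with $\lambda_{\max}(S_0)=\sigma$. Choose $\vartheta<1/(R-1)$ with $\sqrt2+\vartheta\|S_0\|<\sigma$. Let $x_0$ have $S=S_0$, $t=1$, and all other coordinates zero. Then $f(x_0)=\sigma$, and the first eigenvector lies in $\mathcal H=\operatorname{span}(e_1,\dots,e_{R-1})$.

*The bundle fills $\mathcal H$.* While the bundle lies in $\mathcal H$, $V_k$ is the positive semidefinite matrix of trace one nearest to $uP_k^TS_0P_k$. For small $u$ it is positive definite. The trial point differs from $x_0$ only in

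$$S=S_0-\tfrac1u\big(W_k|_{\mathcal H}-\tfrac1{R-1}I\big).$$

If the bundle is a proper subspace of $\mathcal H$, then $\lambda_{\max}(S)\ge\frac1{(R-1)u}-\|S_0\|$. For small $u$ this exceeds $\sigma$. It also exceeds $\sqrt2+\vartheta(\|S_0\|+1/u)$, which bounds the eigenvalues on $\mathcal H^\perp$. So the step is null, and the new eigenvector lies in $\mathcal H$. It is not in the bundle, because the model value at the trial point is at most $\sigma$. After $R-2$ steps the bundle spans $\mathcal H$.

*The bundle cycles.* For $\tau=\pm1$ let $y^{(\tau)}=(0,0,\tau)$. At this point the maximal eigenvalue $\sqrt2$ is simple. Its unit eigenvector $v_\tau\in\operatorname{span}(e_R,e_{R+1})$ has a nonzero $R$th entry and satisfies $v_\tau^TM(y)v_\tau=(1+\tau t)/\sqrt2$. A trial point $y^{(\tau)}$ with model value $0$ gives a null step, since $\sigma-\sqrt2<m_L\sigma$.

The bundle $\mathcal H$ gives $V_k=I/(R-1)+uS_0$ and the trial point $y^{(1)}$, with model value $0$. So $v_1$ is added.

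For the bundle $P=[e_1,\dots,e_{R-1},v_\tau]$ consider

$$V=\begin{bmatrix}\frac{1-\omega}{R-1}I+uS_0&0\\0&\omega\end{bmatrix},\qquad\omega=\sqrt2\,u(1+\tau).$$

For small $u$ this matrix is feasible. Its trial point is $y^{(-\tau)}$, and $P^TM(y^{(-\tau)})P=0$. Hence $V$ is optimal and the model value is $0$.

The solution is unique. Indeed, all maximizers have the same $\mathcal AW$, whose components belonging to $S$, $a$, and $t$ determine $V$ together with the trace. For small $u$ the $R-1$ largest eigenvalues of $V$ belong to $\mathcal H$. So $v_\tau$ is discarded and $v_{-\tau}$ enters. The trial points alternate between $y^{(1)}$ and $y^{(-1)}$, and the center never moves. $\square$

## 8. Conclusions and extensions.

Aggregation makes every bundle size convergent, but below the optimal rank it does not give a fast rate. On each regular problem, with constant weight and outside the exceptional runs, the bound $O(1/\varepsilon)$ is as tight for $r-1$ columns as for one. With $r$ fresh eigenvectors the rate becomes linear, whereas $r$ columns managed by the original update may still be too few.

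Some questions are not settled here. When old columns are retained and $R<r$, we obtain the bound $1/k$ only along a subsequence, and a weaker power for all $k$. We have not proved that the original update, with exact eigenvectors and a single initial column, is nonexceptional for almost all starting points. Theorem 7.3 uses a prescribed initial bundle, and Theorem 7.4 concerns only the rule that keeps the largest eigenvalues.

The proof of Theorem 4.2 also indicates where a faster method with a small bundle has to be sought. It could use weights that become very large, store several aggregates, or discard the aggregate from time to time.

## Appendix. Notation.

| Symbol | Meaning |
|---|---|
| $S_n$ | real symmetric matrices of order $n$ |
| $\langle A,B\rangle$ | $\operatorname{tr}(B^TA)$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_2$ | Euclidean or Frobenius norm, spectral norm |
| $\lambda_j(A)$ | $j$th largest eigenvalue |
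| $e$, $e_j$ | all-ones vector, $j$th unit vector |
| $y_{\mathcal U}$, $y_{\mathcal V}$ | orthogonal projections onto $\mathcal U$, $\mathcal V$ |
| $r$, $R$ | optimal rank, maximal number of columns |
| $\delta_k$, $\gamma_k$ | predicted decrease, model error |
| $g_k$, $H_k$ | gain (3.4), merit function |

## REFERENCES

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming, 77 (1997), pp. 111–128.

[2] A. Bhardwaj and V. Narayanan, *Optimal solution ranks in the Max-Cut semidefinite relaxation*, arXiv:2610.34324, 2026.

[3] M. D. Canon and C. D. Cullum, *A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm*, SIAM J. Control, 6 (1968), pp. 509–516.

[4] M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, SIAM J. Optim., 33 (2023); arXiv:2105.07874.

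[5] L. Ding and B. Grimmer, *Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates*, SIAM J. Optim., 33 (2023); arXiv:2008.07067.

[6] Y. Du and A. Ruszczyński, *Rate of convergence of the bundle method*, J. Optim. Theory Appl., 173 (2017), pp. 908–922.

[7] D. Garber, *Linear convergence of a Frank–Wolfe-type method over the spectrahedron without strict complementarity*, arXiv:2608.09569, 2026.

[8] J. Guélat and P. Marcotte, *Some comments on Wolfe's 'away step'*, Math. Programming, 35 (1986), pp. 110–119.

[9] C. Helmberg and F. Rendl, *A spectral bundle method for semidefinite programming*, SIAM J. Optim., 10 (2000), pp. 673–696.

[10] K. C. Kiwiel, *Proximity control in bundle methods for convex nondifferentiable minimization*, Math. Programming, 46 (1990), pp. 105–122.

[11] K. C. Kiwiel, *Efficiency of proximal bundle methods*, J. Optim. Theory Appl., 104 (2000), pp. 589–603.

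[12] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[13] F.-Y. Liao, L. Ding, and Y. Zheng, *An overview and comparison of spectral bundle methods for primal and dual semidefinite programs*, arXiv:2307.07651, 2023.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[16] I. Waldspurger and A. Waters, *Rank optimality for the Burer–Monteiro factorization*, SIAM J. Optim., 30 (2020), pp. 2577–2602.

[17] P. Wolfe, *Convergence theory in nonlinear programming*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, 1970, pp. 1–36.
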